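# One Clustering Is Not Enough: The Round Complexity of Serverless Federated Learning with Fixed and Overlapping Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serverless Federated Learning (FL) moves a model through $M$ fixed clusters of $s$ clients, with one cluster active per round. One expects a well-formed cluster to average out the client heterogeneity $\lambda^2$, as a freshly sampled cohort does. This work shows that for smooth non-convex objectives it does not. In high dimension and for small $\epsilon$, reaching an $\epsilon$-stationary point takes $\Theta(\min\{M,\lambda^2/\epsilon^2\}L\Delta/\epsilon^2)$ rounds, whatever the cluster size. The lower bound allows any first-order algorithm, any adaptive random route, and a clustering chosen with full knowledge of the data. Overlap between clusters changes the exponent. With $q$ clusterings the optimal complexity is $\Theta_q(\min\{M,(\lambda/\epsilon)^{2/q}\}L\Delta/\epsilon^2)$, attained by an inclusion–exclusion aggregation rule when $M^{q-1}$ divides $s$. The lower bounds follow from a general theorem that merges exponentially many hard instances into one, losing only a constant factor.

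## I. Introduction

Edge networks hold large amounts of data that cannot be pooled. Federated Learning (FL) trains on such data by exchanging models, and FedAvg [2] does so by drawing a new cohort of $s$ clients in every round. Averaging over the cohort divides the heterogeneity term of the convergence bound by $s$. This linear speedup is the main reason to train many clients in parallel.

Reaching arbitrary clients through a cloud server is expensive, which has motivated sequential and cyclic architectures [3], [4]. EdgeFLow, by Shi *et al.* [1], attaches fixed clusters to base stations and lets the model migrate between them, along a random route (EdgeFLowRand) or a cyclic one (EdgeFLowSeq). Its convergence bound contains the heterogeneity of the clusters, and [1] argues that fixed clusters make this quantity easier to control than resampled cohorts. Related work forms groups at random [5] or balances them using the data [6]. Indeed, at any one model, a random cluster has expected heterogeneity at most $\lambda^2/s$.

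However, training reuses the clusters, so the model comes to depend on them. Existing lower bounds do not say whether this matters. Those of [7], [8], [9] can be applied to clusters by giving all members of a cluster the same objective, but this requires knowing the clustering in advance. For cyclic orders, upper bounds appear in [10], [11], and the shuffling lower bounds surveyed in [12] all concern particular algorithms. We ask what the best algorithm can achieve with the best clustering.

This paper makes three contributions.

- **Cluster size gives no speedup.** A single instance defeats every clustering and every route. The loss relative to FedAvg can be a factor of order $\min\{s,M\}$.
- **Overlap determines the exponent.** If each client belongs to $q$ clusters, the optimal dependence on the accuracy is $\epsilon^{-2-2/q}$, until a full tour of the clusters becomes cheaper. Under mean-square smoothness, two clusterings match full participation up to logarithms, and three match it up to a constant.
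- **Hard instances can be merged.** We construct one objective that forces every algorithm to follow each of exponentially many prescribed client sequences.

Several ingredients are borrowed. Zero-chains and random rotations are used as in [13], alternating chains as in [9], [14], and the hiding of a link from most clients as in [7]. The merging uses multiplicative weights [15] and an expander majority circuit in the spirit of [16]. Objectives that record information in the iterate appear in generalization lower bounds [17]. Our aggregation rule is a randomized form of Gordon's Boolean sum [18], and we combine it with nested variance reduction [19].

Section II gives the model and the algorithm. Section III states and proves the theorems. Section IV compares the architectures, and Section V concludes.

## II. System Model

### A. Problem Setup

There are $N=Ms$ clients with differentiable objectives $f_i:\mathbb R^d\to\mathbb R$, and $F=\frac1N\sum_i f_i$. The goal is to output $\hat\theta$ with $\mathbb E\|\nabla F(\hat\theta)\|^2\le\epsilon^2$.

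A **$q$-design** is a list of $q$ partitions of $[N]$, each into $M$ clusters of size $s$. EdgeFLow has $q=1$.

A **protocol** activates one cluster per round. During the round it makes adaptive oracle calls, each returning $(f_i(\theta),\nabla f_i(\theta))$ for a client $i$ of that cluster and any $\theta$. The route, the calls and the output may depend on the whole history and on unlimited randomness. Memory and message sizes are unrestricted.

A **method** specifies a protocol for every design and every dimension. Its total number of oracle calls is at most some finite $Q$, which is arbitrary but independent of $d$. This covers any number of local steps, momentum, control variates and data-dependent routing.

### B. Overlapping-Cluster Framework

Suppose $M^q$ divides $N$. Our framework has three phases.

1. **Grid initialization.** Give each client $i$ an address $(m_1(i),\dots,m_q(i))\in[M]^q$, using every address equally often. Clustering $j$ groups the clients by $m_j$.
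2. **Route sampling.** Draw independent uniform subsets $S_1,\dots,S_q\subseteq[M]$ of size $b$. Visit the clusters $S_j$ of clustering $j$ for each $j$, which takes $qb$ rounds.
3. **Weighted aggregation.** For client vectors $v_i$, accumulate

$$
\mathrm{Est}_b(v)=\frac1N\sum_iW_iv_i,\qquad W_i=1-\prod_{j=1}^q\Big(1-\frac Mb\,\mathbf 1[m_j(i)\in S_j]\Big).\tag{1}
$$

The weight $W_i$ is zero unless client $i$ lies in a visited cluster. Each client contributes at the first visited cluster that contains it.

> **Algorithm 1: Migration over overlapping clusters**
>
> **Input:** number of iterations $I$, sample size $b$. Set $\theta^0=0$.
>
> **For** $t=0,\dots,I-1$:
> 1. Draw a new route and carry $\theta^t$ along it.
> 2. Accumulate $g^t=\mathrm{Est}_b\big((\nabla f_i(\theta^t))_i\big)$.
> 3. At the last station, set $\theta^{t+1}=\theta^t-g^t/(2L)$.
>
> **Return** one of $\theta^0,\dots,\theta^{I-1}$, chosen uniformly.

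## III. Theoretical Analysis

### A. Assumptions and Main Results

**Assumption 1 (Smoothness).** $\nabla F$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$.

**Assumption 2 (Heterogeneity).** $\frac1N\sum_i\|\nabla f_i(\theta)-\nabla F(\theta)\|^2\le\lambda^2$ for all $\theta$.

Some results also use the standard condition for variance reduction.

**Assumption 3 (Mean-square smoothness).** $\frac1N\sum_i\|\nabla f_i(\theta)-\nabla f_i(\theta')\|^2\le L^2\|\theta-\theta'\|^2$ for all $\theta,\theta'$.

Write

$$
\Gamma=L\Delta/\epsilon^2,\qquad B=\min\{M,(\lambda/\epsilon)^{2/q}\}.
$$

**Theorem 1 (Lower bounds).** *For each $q\ge1$ there are $c_q,C_q>0$ such that the following holds when $B\ge C_q$ and $\Gamma\ge C_qN^2$. Fix a method that uses at most $T$ rounds. In each case below there is one instance on which $\mathbb E\|\nabla F(\hat\theta)\|^2>\epsilon^2$ for **every** $q$-design.*

*(a) $T\le c_qB\Gamma$. The instance satisfies Assumptions 1–2.*

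*(b) $T\le c_q\sqrt B\,\Gamma$ with $q=1$, or $T\le c_q\Gamma$ with $q\ge2$. The instance satisfies Assumptions 1–3.*

*(c) $q=1$, the route repeats a cyclic order of the clusters, and $T\le c_qM\Gamma$. The instance satisfies Assumptions 1–3, each $f_i$ is $L$-smooth, and the conclusion holds for every order.*

**Theorem 2 (Upper bounds).** *Let $M^q$ divide $N$, and let $M\ge2$, $\Gamma\ge1$ and $\lambda\ge\epsilon$. On the grid design, $\mathbb E\|\nabla F(\hat\theta)\|^2\le\epsilon^2$ is achieved*

*(a) in $O(qB\Gamma)$ rounds under Assumptions 1–2;*

*(b) under Assumptions 1 and 3, in $O(M+\Gamma\log^{3/2}M)$ rounds if $q=2$, and in $O(M+\Gamma)$ rounds if $q\ge3$.*

### B. Merging Hard Instances

A **word** is a sequence $\omega=(A_1,\dots,A_J)$ of subsets of $[N]$, called its letters. A run whose oracle calls go to clients $i_1,i_2,\dots$ **traverses** $\omega$ if there are $t_1\le\dots\le t_J$ with $i_{t_j}\in A_j$ for all $j$.

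A standard zero-chain forces one word to be traversed. A direct sum of many chains does not force them all, because one neglected chain contributes a negligible gradient. Our objective repeatedly doubles the weight of every neglected word.

**Theorem 3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $k\ge1$, and let $\mathcal W$ be a nonempty family of words of length $J$ whose letters have at least $N/k$ elements. Suppose*

$$J\ge H^2,\qquad H=\lceil\log_2(10|\mathcal W|)\rceil .$$

*For any finite collection of randomized algorithms, each making at most $Q$ oracle calls in every dimension, there is an instance such that:*

1. *Assumption 1 holds with $L=C_0$ and $\Delta=C_0J$.*
2. *Assumptions 2 and 3 hold with constant $C_0\sqrt k$, and each $f_i$ is $C_0k$-smooth.*
3. *With probability at least $1/2$, each algorithm either traverses every word of $\mathcal W$ or outputs a point with $\|\nabla F\|\ge2$.*

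*Proof.* We construct the objective, prove five lemmas about it, and then apply a random rotation. Throughout, $C$ denotes absolute constants and $x_+$ is the coordinatewise positive part. Put $P=2^H$ and $\ell=\lceil J/H\rceil\ge H$. Extend each word indefinitely by the letter $[N]$, and cut it into segments of length $\ell$.

**The voting circuit.** For some absolute $\kappa$ and every number of vertices, there is a $\kappa$-regular multigraph whose averaging operator has norm at most $1/200$ on mean-zero functions. This standard fact follows by adding loops to the expanders of [20, Lemma 2.1] and taking a fixed power.

The circuit has layers $l=0,\dots,H$, and layer $l$ has $P/2^l$ nodes. The nodes of layer $0$ are *slots*, the others are *gates*, and the top gate is the *root*.

To wire layer $l$, group layer $l-1$ into pairs, identify the pairs with the gates of layer $l$, and place an expander on them. The $2\kappa$ inputs of a gate are the members of its neighboring pairs, with multiplicity. Chebyshev's inequality gives:

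> **(E)** For any subset $X$ of layer $l-1$, all but at most $1\%$ of the gates of layer $l$ have a fraction of inputs in $X$ that is within $0.05$ of the density of $X$.

A *clause* of a gate is a set of at least $90\%$ of its input positions. Each node has *labels*, and each label $c$ has a set $X(c)$ of slots:

- Slot $p$ has one label, with $X(c)=\{p\}$.
- A label of a gate is a clause together with one label for each input in that clause. These labels are its *parents*, and $X(c)$ is the union of their sets.

**Lemma 1.** *Every root label satisfies $|X(c)|>0.8P$.*

*Proof.* Let $|X|\le0.8P$, and call a node supported if it has a label with $X(c)\subseteq X$. At least $90\%$ of the inputs of a supported gate are supported. By (E), if at most $80\%$ of a layer is supported, then at most $1\%$ of the next layer is. By induction, the root is not supported. ∎

**The states.** A *state* $h$ of depth $e\in\{0,\dots,3H\}$ is a sequence of $e$ root labels. It gives each word $\omega$ a weight $w_\omega$ and a count $n_\omega$. In the empty state, $w_\omega=1$ and $n_\omega=0$.

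In state $h$, allocate $w_\omega$ slots to $\omega$, each carrying segment $n_\omega+1$ of $\omega$. Unallocated slots carry $\ell$ copies of $[N]$. For a root label $c$, the state $hc$ has

$$
(w_\omega,n_\omega)\leftarrow\begin{cases}(\lceil w_\omega/2\rceil,\ n_\omega+1)&\text{if some slot of }\omega\text{ lies in }X(c),\\(2w_\omega,\ n_\omega)&\text{otherwise.}\end{cases}\tag{2}
$$

**Lemma 2.** *Every state has $\sum_\omega w_\omega\le P$, so the allocation is possible. At depth $3H$, every word has $n_\omega\ge H$.*

*Proof.* By Lemma 1, the words in the second case of (2) have total weight at most $0.2P$. Inductively, the new total is at most $P/2+|\mathcal W|+0.4P\le P$. At depth $3H$ we have $2^{3H-2n_\omega}\le w_\omega\le2^H$, which gives the second claim. ∎

**The coordinates.** Each state $h$ of depth less than $3H$ owns a separate *block* of coordinates. The block has a chain $y_1,\dots,y_\ell$ for each slot, and one coordinate for each label of each gate. The coordinate of a slot's label is its $y_\ell$. Let $x_v$ be the vector of label coordinates of node $v$, and let $x\in\mathbb R^{d_0}$ collect all coordinates of all blocks.

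Write $z_{hc}$ for the coordinate of root label $c$ in block $h$. Thus each nonempty state has a coordinate. For a number $D\ge\sqrt\ell$ chosen below, let $z_\emptyset=6D$ be a constant. Define

$$
\tau_h=\frac{z_h}{D},\qquad r_e^2=\sum_{h\text{ of depth }e}(\tau_h)_+^2,\qquad\rho_e^2=\sum_{e'>e}r_{e'}^2 .
$$

In block $h$, layer $l$ has *scale* $a_l=\tau_h\sqrt{2^l/P}$.

**The objective.** Fix the following auxiliary functions.

- $\sigma$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\chi(r)=1-\sigma(r-1)$ and $\alpha(r)=\sigma(r-3)(1-\sigma(r-8))$.
- $\Phi$ is smooth, with $\Phi\ge13$ and $0\le\Phi'\le5$. Also $\Phi'=5$ on $[-4,4]$ and $\Phi'=0$ outside $[-5,5]$.
- $\psi(\beta,y)=\beta^2\Phi(y/\beta)$ for $\beta>0$, and $\psi=0$ otherwise.
- $\nu(v)=\varsigma(\|v\|)\,v/\|v\|$, with $\nu(0)=0$. Here $\varsigma$ is smooth and nondecreasing, $\varsigma(r)=r$ on $[0,1]$, and $\varsigma=2$ on $[3,\infty)$.
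- $\varphi(r)=r^2$ for $r\le3$, and $\varphi(r)=6r-9$ for $r\ge3$.

Since $2\Phi(w)-w\Phi'(w)>0$, the function $\psi$ is nondecreasing in $\beta$. Moreover,

$$
\Phi'(w)-w\ge1\qquad\text{for all }w\le4.\tag{3}
$$

Each chain has *links* and *masked links*, for $j=1,\dots,\ell$:

$$
\mathsf L_j=\sigma\Big(\frac{y_{j-1}}{a_0}-3\Big)\psi(a_0,y_j),\qquad\tilde{\mathsf L}_j=\mathsf L_j\,\chi\Big(\frac{\|(y_j,\dots,y_\ell)_+\|}{a_0}\Big).
$$

The factor $\sigma$ is omitted for $j=1$. The *holders* of link $j$ are the clients in the $j$th letter carried by the slot.

Each clause of a gate in layer $l$ has a *clause term*

$$
\mathsf C=\sum_c\psi(\beta_c,x_c),\qquad\beta=2a_l\bigotimes_{u\text{ in the clause}}\nu\big((x_u)_+/a_{l-1}\big),
$$

where $c$ ranges over the labels that use this clause. All terms of block $h$ are defined to be zero when $\tau_h\le0$.

Let $G_e$ be the sum of all links and clause terms in the blocks of depth $e$. Let $\Xi_{e,i}$ be the sum of the masked links in those blocks, where a link with holder set $A$ has coefficient

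$$
\xi_i(A)=\frac N{|A|}\mathbf 1[i\in A]-1 .
$$

Over $i$, this coefficient has mean $0$, mean square at most $k$, and absolute value at most $k$. With $\Theta_e=\alpha(r_e)\chi(\rho_e)$, define

$$
\Psi=\sum_{e=1}^{3H}D^2\varphi(r_e)+\sum_{e=0}^{3H-1}\Theta_eG_e,\qquad\Psi_i=\Psi+\sum_{e=0}^{3H-1}\Theta_e\Xi_{e,i},
$$

and $F_0(x)=\frac12\|x\|^2-\Psi(x)$. Note that $\Psi\ge0$ and that $\Psi$ is the average of the $\Psi_i$.

**Lemma 3 (Regularity).** *The following hold with absolute constants, for every $D\ge\sqrt\ell$.*

*(i) $\Psi$ is $C$-smooth. The sum $\sum_e\Theta_eG_e$ is at most $C\ell$, and its gradient has norm at most $C_*\sqrt\ell$.*

*(ii) For $\delta_i=\Psi_i-\Psi$, the quantities $|\delta_i(x)|$, $\|\nabla\delta_i(x)\|$ and $\|\nabla\delta_i(x)-\nabla\delta_i(x')\|/\|x-x'\|$ are at most $Ck$. Their root mean squares over $i$ are at most $C\sqrt k$.*

*Proof.* Regard a single term $\mathsf T$ as a function of its scale $a$ and its other arguments. We first show that, whatever the number of coordinates,

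$$
0\le\mathsf T\le Ca_+^2,\qquad\|\nabla\mathsf T\|\le Ca_+,\qquad\nabla\mathsf T\text{ is }C\text{-Lipschitz}.\tag{4}
$$

It suffices to work on $a>0$, since the first two bounds allow extension by zero.

A link or masked link is $a^2$ times at most three bounded factors. Each factor is a smooth function of one ratio, and varies only while that ratio lies in a bounded interval. For $\chi$ this interval avoids $0$. Each factor therefore has a gradient of norm $O(1/a)$ that is locally $O(1/a^2)$-Lipschitz. The product rule gives (4), and the same argument applies to $\psi$.

For a clause term, first replace each $(x_u)_+$ by a free vector $v_u$. The $j$th derivative of $\nu$ has norm $O((1+\|v\|)^{-j})$ for $j\le2$, and there are at most $2\kappa$ factors. Hence $\beta$ and its first two derivatives have norms $O(a)$, $O(1)$ and $O(1/a)$. The vector $(\nabla\psi(\beta_c,x_c))_c$ is Lipschitz in $(\beta,x)$ and has norm $O(\|\beta\|)$. The chain rule gives (4).

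When an entry of $v_u$ is zero, the partial derivative in that entry vanishes. Indeed, to first order it changes only those $\beta_c$ that are zero, and $\nabla\psi=0$ there. Substituting $v_u=(x_u)_+$ thus gives a $C^1$ function whose gradient is the previous gradient evaluated at $(x_u)_+$. This proves (4).

Now stack the arguments of all terms of $G_e$ into one vector. Each coordinate is a non-scale argument of $O(1)$ terms. The squared scales in block $h$ sum to at most $(\ell+CH)\tau_h^2\le C\ell z_h^2/D^2$. The stacking map is therefore affine with Lipschitz constant $O(1)$. So $G_e$ is $C$-smooth, $G_e\le C\ell r_e^2$, and $\|\nabla G_e\|\le C\sqrt\ell\,r_e$.

On the support of $\Theta_e$ we have $3\le r_e\le9$ and $\rho_e\le2$, so these closed supports are pairwise disjoint. The gradient of $\Theta_e$ has norm $O(1/D)$ and is $O(1/D^2)$-Lipschitz. The gradient of $D^2\varphi(r_e)$ is the projection of $2z_+$, over the states of depth $e$, onto a ball, so it is $2$-Lipschitz. The product rule now gives (i).

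For (ii), a masked link has nonzero value or gradient only if $\|(y_j,\dots,y_\ell)_+\|\le2a_0$ and either $j=1$ or $y_{j-1}\ge3a_0$. At any point, at most one link per chain qualifies. Different chains have disjoint $y$-coordinates, and their values of $(a_0)_+^2$ sum to $r_e^2$. By (4), stacking and the bounds on $\xi_i$, the estimates in (ii) hold for $\Xi_{e,i}$ on $\{r_e<10\}$. The product rule and the disjoint supports transfer them to $\delta_i$. ∎

Fix $D=2(C_*+1)\sqrt\ell$. Since $r^2/2-\varphi(r)\ge-9$ and $H\ell\le2J$,

$$
\inf F_0\ge-27HD^2-C\ell\ge-CJ.\tag{5}
$$

**Lemma 4 (No early stationary point).** *If $r_{3H}=0$, then $\|\nabla F_0(x)\|\ge1/2$.*

*Proof.* Suppose $\|\nabla F_0(x)\|<1/2$. On the positive state coordinates of depth $e\ge1$, the gradient of $\frac12\|x\|^2-D^2\varphi(r_e)$ has norm $D\min\{r_e,|r_e-6|\}$. By Lemma 3(i) and the choice of $D$,

$$
\sum_e\min\{r_e,|r_e-6|\}^2\le\tfrac14 .
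$$

Let $e$ be the largest index with $|r_e-6|\le1/2$. It exists because $r_0=6$, and $e<3H$. Then $\rho_e\le1/2$, so near $x$ we have $\Theta_e=1$ and all other $\Theta_{e'}=0$.

Take a state $h$ of depth $e$ with $\tau_h>0$. We claim that $\nabla F_0$ has norm at least $\tau_h/10$ on block $h$. Suppose it does not.

Call a node $v$ of layer $l$ *on* if $\|(x_v)_+\|\ge a_l$, and *off* otherwise. Call it *faulty* if $\nabla F_0$ has norm at least $a_l$ on its coordinates, which for a slot means its whole chain. By the definition of $a_l$, fewer than $1\%$ of the nodes of each layer are faulty. If a node is off, then $\nu$ acts on it as the identity, so every clause term that reads it is nondecreasing in its coordinates.

*An off slot is faulty.* Let $j$ be the first index with $y_j<4a_0$. The factor $\sigma$ in $\mathsf L_j$ equals $1$, and all other terms of $G_e$ are nondecreasing in $y_j$. By (3), $-\partial F_0/\partial y_j\ge a_0$.

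*An off gate below the root is faulty if at least $90\%$ of its inputs are on.* Those inputs form a clause with $\|\beta\|\ge2a_l$. If $\beta_c>0$ and $x_c\le4\beta_c$, then (3) gives $-\partial_cF_0\ge\beta_c$. So in all cases $\beta_c\le|\partial_cF_0|+(x_c)_+$. Taking norms shows that the gate is faulty.

At least $99\%$ of the slots are therefore on. By (E) and induction, at least $98\%$ of each layer below the root is on. Applying (E) once more, the root has a clause with $\|\beta\|\ge2a_H=2\tau_h$. Since $r_{e+1}\le1/2$, each coordinate of this clause with $\beta_c>0$ satisfies

$$
-\partial_cF_0=|x_c|+\beta_c\Phi'(x_c/\beta_c)\ge\beta_c .
$$

The gradient on the block then has norm at least $2\tau_h$. This contradiction proves the claim.

The blocks are disjoint, so $\|\nabla F_0\|\ge r_e/10>1/2$, contrary to our assumption. ∎

**Known coordinates.** Given the clients $i_1,i_2,\dots$ of a run, define sets of coordinates $\emptyset=\mathcal K_0\subseteq\mathcal K_1\subseteq\cdots$. Call a state *open* if it is empty or its coordinate is known. Obtain $\mathcal K_t$ from $\mathcal K_{t-1}$ by applying two rules until neither adds anything:

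- In the block of an open state, add $y_j$ if $i_t$ holds link $j$ and either $j=1$ or $y_{j-1}$ is known.
- Add a gate coordinate if all its parents in the same block are known.

**Lemma 5 (Information).** *(i) On the region where $x_c\le0$ for all $c\notin\mathcal K_t$, the function $\Psi_{i_t}$ does not depend on those coordinates. (ii) If a state of depth $3H$ is open, the run has traversed every word.*

*Proof.* (i) The quantities $r_e$, the masks and the inputs of $\beta$ involve only positive parts. Blocks of unopened states vanish. An unknown gate coordinate has an unknown parent, so its $\beta_c$ is zero.

In a chain of an open state, let $y_j$ be the first unknown coordinate. Later links vanish because of their factor $\sigma$. Client $i_t$ does not hold link $j$, so that link contributes $\mathsf L_j-\tilde{\mathsf L}_j$. This is zero because its mask equals $1$.

(ii) We use induction on the order in which coordinates are added. If $h$ is open, the first $n_\omega(h)\ell$ letters of each $\omega$ have been traversed. If $y_j$ is known in a slot of $\omega$ in block $h$, the first $n_\omega(h)\ell+j$ letters have been traversed.

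The first rule preserves these statements directly. When $hc$ opens, $h$ is open and $y_\ell$ is known in every slot of $X(c)$, so (2) preserves them too. At depth $3H$, Lemma 2 gives $n_\omega\ell\ge H\ell\ge J$. ∎

**Random rotation.** All $\Psi_i$ are Lipschitz with some finite constant $\Lambda\ge1$. Put $\vartheta=1/(4\Lambda\sqrt{d_0})$. Let $U\in\mathbb R^{d\times d_0}$ have uniformly random orthonormal columns $u_c$, and define

$$
f_i(\theta)=8\Big[\tfrac12\|\theta\|^2-\chi\big(\|\theta\|/\mathcal R\big)\,\Psi_i\big(U^{\top}\theta-\vartheta\mathbf 1\big)\Big].
$$

The radius $\mathcal R$ is large and independent of $d$. On $\|\theta\|\le2\mathcal R$ we then have $|\Psi_i|\le3\Lambda\mathcal R$. The cutoff thus adds $O(\Lambda/\mathcal R)$ to the smoothness constants and $O(k/\mathcal R)$ to the heterogeneity. Also $F(0)\le0$, and $F\ge8(\inf F_0-1)$ because $\Psi\ge0$. Properties 1 and 2 follow from Lemma 3 and (5).

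The subtracted term has gradient $O(\Lambda)$, so $\|\nabla F(\theta)\|\ge2$ whenever $\|\theta\|\ge\mathcal R$. For $\|\theta\|<\mathcal R$ and $x=U^\top\theta-\vartheta\mathbf 1$,

$$
\|\nabla F(\theta)\|\ge8\big(\|\nabla F_0(x)\|-\tfrac14\big).\tag{6}
$$

Fix one algorithm and its random seed. Simulate it by answering call $t$ with the columns outside $\mathcal K_t$ replaced by zero. Treat the output as a final query that adds no coordinates.

In the simulation, the query point $\theta_t$ and the set $\mathcal K_t$ are determined by the columns revealed earlier. Given the revealed columns, each other column is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, the probability that some query has $\|\theta_t\|\le2\mathcal R$ and $|\langle u_c,\theta_t\rangle|\ge\vartheta$ for some $c\notin\mathcal K_t$ is at most

$$
\frac{4(Q+1)d_0\mathcal R^2}{\vartheta^2(d-d_0)}.
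$$

Outside this event, Lemma 5(i) shows that the simulated and true runs coincide. If some word is not traversed, Lemma 5(ii) gives $r_{3H}=0$ at any output of norm less than $\mathcal R$. Lemma 4 and (6) then give $\|\nabla F\|\ge2$.

Choose $d$ so that these probabilities sum to at most $1/2$ over all the algorithms. Averaging over $U$ yields a fixed $U$ with Property 3. ∎

### C. Proof of Theorem 1

We first show that every design contains many client sets that no cluster connects.

**Lemma 6.** *Let $4q\le b\le M$. Every $q$-design admits more than $b/(4q)$ sets of clients, each of size at least $N/(2b^q)$, such that no cluster meets two of them.*

*Proof.* Split the clusters of each partition into $b$ groups, each containing at most $2N/b$ clients. Choosing one group from each partition and intersecting them gives $b^q$ cells.

Initially no client is blocked. Take the cell with the most unblocked clients, and let those clients be the next set. Then block all clients in the $q$ groups of that cell. Every cluster meeting this set is now fully blocked, so it misses all later sets.

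Each step blocks at most $2qN/b$ clients. At least $N/2$ clients are therefore unblocked before each of the first $\lfloor b/(4q)\rfloor+1$ steps. ∎

Choose the parameters as follows.

| Case | $b$ | $k$ | $\mu$ |
|---|---|---|---|
| (a) | $\lfloor B/(2C_0^2)\rfloor$ | $2b^q$ | $1$ |
| (b), $q=1$ | $\lfloor B/(2C_0^2)\rfloor$ | $2b$ | $\sqrt k$ |
| (b), $q\ge2$ | $4q$ | $2b^q$ | $\sqrt k$ |
| (c) | not used | $3$ | $3$ |

For large $C_q$ we have $4q\le b\le M$ and $C_0^2k\epsilon^2\le\lambda^2$. Let $J=\lfloor\Gamma/(C_0^2\mu)\rfloor$. Let $\mathcal W$ consist of all alternating words $(A,A',A,A',\dots)$ of length $J$, where $A$ and $A'$ are disjoint sets of size $\lceil N/k\rceil$.

Since $|\mathcal W|\le4^N$, we have $H=O(N)$. In case (b) with $q=1$, we also have $k\le N$ and $|\mathcal W|\le(\mathrm ek)^{4N/k}$, so $\sqrt k\,H^2=O(N^2)$. Thus $\Gamma\ge C_qN^2$ gives $J\ge H^2$ in every case.

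Apply Theorem 3 to the protocols of the method, one for each design, and in case (c) for each order. Rescale the instance to $\epsilon\gamma f_i(\theta/\gamma)$ with $\gamma=C_0\mu\epsilon/L$. It then satisfies the stated assumptions. Any protocol that cannot traverse all words has $\mathbb E\|\nabla F(\hat\theta)\|^2\ge2\epsilon^2$. It remains to count rounds.

For (a) and (b), fix any design. Shrink the sets of Lemma 6 to size $\lceil N/k\rceil$, and arrange them into at least $b/(12q)$ disjoint pairs. No cluster meets both members of a pair, so traversing its word takes $J$ distinct rounds whose clusters meet that pair. No cluster meets two pairs. Every route that traverses all words therefore has

$$
T\ge\frac{bJ}{12q}.
$$

Substituting the parameters proves (a) and (b).

For (c), take $A$ inside the first $\lfloor M/2\rfloor$ clusters of the cycle and $A'$ inside the others. One cycle matches at most two letters, so $T\ge M(J/2-1)$. ∎

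Occasional re-clustering does not avoid the bound.

**Corollary 1.** *With adjusted constants, Theorem 1(a) still holds if the protocol may replace its design up to $R$ times, adaptively, provided $\Gamma\ge C_q(R+1)^2(N+\log\Gamma)^2$.*

*Proof.* Let $\mathcal W$ contain all length-$J$ concatenations of at most $R+1$ alternating words. Then $H=O((R+1)(N+\log J))$, so Theorem 3 applies and $R\le J/2$.

Number the pairs of every design. Given a run and a pair number, build a word as follows. Start with a member of that pair in the initial design. When the pending letter is first hit, append a member of the current design's pair that the active cluster misses. Truncate the word, or complete it by alternation, to length $J$.

This word lies in $\mathcal W$. Earliest matching is optimal, so traversal requires $J$ hits, and they lie in distinct rounds. All but at most $R$ of these rounds meet the current pair with that number. Summing over pair numbers gives $T\ge b(J-R)/(12q)$. ∎

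### D. Proof of Theorem 2

The key fact is that $qb$ rounds reduce the variance by a factor $b^q$.

**Lemma 7.** *Let $\bar v=\frac1N\sum_iv_i$. The estimator (1) is unbiased, it is exact for $b=M$, and*

$$
\mathbb E\|\mathrm{Est}_b(v)-\bar v\|^2\le b^{-q}\cdot\frac1N\sum_i\|v_i-\bar v\|^2 .
$$

*Proof.* Let $\zeta_j\in\mathbb R^M$ have entries $1-\frac Mb\mathbf 1[m\in S_j]$. These vectors are independent, have mean zero, and have entries summing to zero. They vanish when $b=M$. The covariance of each has operator norm $\frac Mb\cdot\frac{M-b}{M-1}\le\frac Mb$.

Let $\bar v_{\mathbf m}$ be the average of the $v_i$ with address $\mathbf m$. Then

$$
\mathrm{Est}_b(v)-\bar v=-M^{-q}\sum_{\mathbf m}(\zeta_1\otimes\dots\otimes\zeta_q)_{\mathbf m}\,(\bar v_{\mathbf m}-\bar v).
$$

The tensor has mean zero, and its covariance has norm at most $(M/b)^q$. The mean squared error is thus at most $b^{-q}M^{-q}\sum_{\mathbf m}\|\bar v_{\mathbf m}-\bar v\|^2$. Jensen's inequality completes the proof. ∎

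Let $e^t=g^t-\nabla F(\theta^t)$ and $V=\sum_{t<I}\mathbb E\|\theta^{t+1}-\theta^t\|^2$. By smoothness,

$$
F(\theta^{t+1})\le F(\theta^t)-\frac{\|\nabla F(\theta^t)\|^2}{4L}+\frac{\|e^t\|^2}{4L}-\frac L2\|\theta^{t+1}-\theta^t\|^2 .
$$

Summing over $t$ gives

$$
\sum_{t<I}\mathbb E\|\nabla F(\theta^t)\|^2\le4L\Delta+\sum_{t<I}\mathbb E\|e^t\|^2-2L^2V.\tag{7}
$$

Take $I=\lceil8\Gamma\rceil$. For (a), run Algorithm 1 with $b=\min\{M,\lceil(2\lambda^2/\epsilon^2)^{1/q}\rceil\}$. Lemma 7 gives $\mathbb E\|e^t\|^2\le\epsilon^2/2$, so (7) gives the required accuracy in $qbI=O(qB\Gamma)$ rounds.

For (b), compute $g^0$ exactly in $M$ rounds. For $t\ge1$, let $2^l$ be the largest power of two dividing $t$, and use

$$
g^t=g^{t-2^l}+\mathrm{Est}_{b_l}\Big(\big(\nabla f_i(\theta^t)-\nabla f_i(\theta^{t-2^l})\big)_i\Big).
$$

The error introduced at time $t$ has conditional mean zero, so errors from different times are orthogonal. By Lemma 7, Assumption 3 and Cauchy–Schwarz, its second moment is at most

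$$
b_l^{-q}L^2\,2^l\sum_{u=t-2^l}^{t-1}\mathbb E\|\theta^{u+1}-\theta^u\|^2 .
$$

It enters $e^u$ exactly for $t\le u<t+2^l$. For a fixed $l$, the ranges $[t-2^l,t)$ are disjoint. Hence

$$
\sum_{t<I}\mathbb E\|e^t\|^2\le L^2V\sum_{l:\,b_l<M}4^lb_l^{-q}.
$$

If the last sum is at most $2$, then (7) gives the required accuracy. The number of rounds is at most $M+qI\sum_lb_l2^{-l}$.

For $q=2$, let $K=\lceil\log_2M\rceil$ and $b_l=\min\{M,2^l\lceil\sqrt K\rceil\}$. The error sum is at most $1$, and $\sum_lb_l2^{-l}=O(K^{3/2})$.

For $q\ge3$, use only three clusterings and let $b_l=\min\{M,\lceil2\cdot6^{l/3}\rceil\}$. The error sum is at most $3/8$, and $\sum_lb_l2^{-l}=O(1)$ because $6^{1/3}<2$. ∎

**Remark 1.** A fresh cohort advances the words of many pairs $(A,A')$ at once. A fixed cluster advances only one of the pairs given by Lemma 6. The objective does not need to know which pairs these are, because rule (2) keeps increasing the weight of whichever words fall behind.

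Two special cases correspond to the variants in [1].

- **Random route.** With one exact local gradient step, EdgeFLowRand is stochastic gradient descent on the cluster objectives. It needs $O((1+\lambda^2/\epsilon^2)\Gamma)$ rounds [21]. By Theorem 1(a), this is optimal in the regime of that theorem when $\lambda^2/\epsilon^2\le M$.
- **Cyclic route.** By Theorem 1(c), no algorithm with the participation pattern of EdgeFLowSeq improves, by more than a constant factor, on taking one full gradient step per tour.

## IV. Communication Savings

The comparison here is analytical, and we report no experiments. Table I lists the number of rounds divided by $\Gamma$, in the regime of Theorem 1 and with $M^q\mid N$. Constants may depend on $q$.

Two of the upper bounds use PAGE [22]. For $n$ components satisfying Assumptions 1–3, it needs $O(n'+\sqrt{n'}\,\Gamma)$ component gradients over $O(\Gamma)$ iterations, where $n'=\min\{n,\lambda^2/\epsilon^2\}$. The $M$ cluster objectives inherit these assumptions by Jensen's inequality.

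**Table I. Worst-case rounds in units of $L\Delta/\epsilon^2$**

| Participation | Assumptions 1–2 | Assumptions 1–3 |
|---|---|---|
| One clustering, cyclic route | $\Theta(M)$ | $\Theta(M)$ |
| One clustering, any route | $\Theta(\min\{M,\lambda^2/\epsilon^2\})$ | $\Theta(\min\{\sqrt M,\lambda/\epsilon\})$ |
| Two clusterings | $\Theta(\min\{M,\lambda/\epsilon\})$ | $\Omega(1)$ and $O(\log^{3/2}M)$ |
| $q\ge3$ clusterings | $\Theta(\min\{M,(\lambda/\epsilon)^{2/q}\})$ | $\Theta(1)$ |
| Fresh cohorts [21], [22] | $O(1+\lambda^2/(s\epsilon^2))$ | $O(1+\sqrt N/s)$ |

For example, take $s=M=\lambda^2/\epsilon^2$. Under Assumptions 1–2, the best single clustering needs order $M\Gamma$ rounds. The rows and columns of a grid need order $\sqrt M\,\Gamma$, and fresh cohorts need $O(\Gamma)$. All three activate the same number of clients per round.

## V. Conclusion

We determined the worst-case round complexity of non-convex FL over fixed clusters. One clustering gains nothing from the size of its clusters, however it is chosen. With $q$ suitably overlapping clusterings, the heterogeneity cost $\lambda^2/\epsilon^2$ falls to its $q$th root, and no design does better.

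The lower bounds need $L\Delta/\epsilon^2\ge C_qN^2$. Their dimension is polynomial in $1/\epsilon$ and $Q$ but doubly exponential in $N$. They rule out dimension-free guarantees and do not contradict the experiments in [1]. The grid design needs large clusters and ignores geography. Moderate dimensions, small overlapping clusters, and the logarithmic gap in Table I remain open.

## References

[1] Y. Shi, Q. Hou, P. Fan, and K. B. Letaief, "EdgeFLow: Serverless federated learning via sequential model migration in edge networks," arXiv:2603.02562, 2026.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] Y. Li and X. Lyu, "Convergence analysis of sequential federated learning on heterogeneous data," *NeurIPS*, 2023.

[4] Y. J. Cho *et al.*, "On the convergence of federated averaging with cyclic client participation," *ICML*, 2023.

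[5] J. Wang, S. Wang, R.-R. Chen, and M. Ji, "Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD," *AAAI*, 2022.

[6] R. Zaccone *et al.*, "Speeding up heterogeneous federated learning with sequentially trained superclients," *ICPR*, 2022.

[7] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[8] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

[9] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, "Towards optimal communication complexity in distributed non-convex optimization," *NeurIPS*, 2022.

[10] A. Koloskova, N. Doikov, S. U. Stich, and M. Jaggi, "On convergence of incremental gradient for non-convex smooth functions," *ICML*, 2024.

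[11] D. Medyakov, G. Molodtsov, S. Chezhegov, A. Rebrikov, and A. Beznosikov, "Variance reduction methods do not need to compute full gradients: Improved efficiency through shuffling," arXiv:2502.14648.

[12] "Random reshuffling: General analysis and improved rates," arXiv:2612.42798.

[13] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[14] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[15] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Inf. Comput.*, 1994.

[16] S. Hoory, A. Magen, and T. Pitassi, "Monotone circuits for the majority function," *APPROX-RANDOM*, 2006.

[17] M. Schliserman, U. Sherman, and T. Koren, "The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization," *ALT*, 2025.

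[18] W. J. Gordon, "Blending-function methods of bivariate and multivariate interpolation and approximation," *SIAM J. Numer. Anal.*, 1971.

[19] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *J. Mach. Learn. Res.*, 2020.

[20] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, 2007.

[21] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, 2013.

[22] Z. Li, H. Bao, X. Zhang, and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," *ICML*, 2021.
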